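\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill$\bullet$\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\C}{{\bf C}}
\newcommand{\X}{{\cal X}}

\begin{document}
\title{Eigenvalues of the finite sections of complex multiplication operators in orthogonal polynomial bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite sections of the multiplication by a complex-valued function $\phi$ in the orthonormal polynomial basis of a weight which is positive almost everywhere on $[-1,1]$. Their singular values are known to be distributed as $|\phi|$ with respect to the arcsine measure. We prove that their eigenvalues are distributed as $\phi$ under a geometric condition which allows the range of $\phi$ to separate the plane. The condition holds, for instance, for every $\phi$ of bounded variation and for every continuous $\phi$ whose range has zero area. We also prove that it cannot be dropped, even when the range is a circle. For each Jacobi weight with exponents at least $-1/2$, and for a Baire generic multiplier among those uniformly distributed on the unit circle, all but $o(n)$ eigenvalues of the $n$-th section tend to zero along a subsequence.
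\end{abstract}

\section{Introduction}

This paper takes up a question left open by Serra-Capizzano \cite{Se} in his work on a problem of Morrison \cite{Mo}. Let $w$ be an integrable weight on $[-1,1]$, positive almost everywhere (a.e.), and let $e_0,e_1,\ldots$ be its orthonormal polynomials, with positive leading coefficients. For $\phi\in L^1(w)$ consider the finite sections
\[
M_n[\phi]=\Bigl(\int_{-1}^1\phi\,e_ie_j\,w\,dx\Bigr)_{i,j=0}^{n-1}
\]
of the multiplication by $\phi$. The spectrum of that operator is the essential range $R(\phi)$, and one asks whether the eigenvalues of $M_n[\phi]$ recover it. (Positivity of $w$ is needed, since the sections do not see $\phi$ where $w=0$.)

The main distribution result of \cite{Se}, its Proposition 3.1, states that the singular values of $M_n[\phi]$ are distributed as $|\phi|$ with respect to the arcsine measure $d\nu=dx/(\pi\sqrt{1-x^2})$. The eigenvalues of $M_n[\phi]$ are described there for real $\phi$. For complex $\phi$ the matrix is in general not normal, and \cite{Se} replaces it by a circulant approximation. Later results for general measures, in one variable \cite{Si} or in several \cite{BBW}, control traces and hence the Hermitian case. The perturbation theorems of \cite{GS,BaS} concern sequences close to Hermitian ones. For Toeplitz matrices, Tilli \cite{Ti} obtained the eigenvalue distribution for bounded symbols whose range has empty interior and connected complement. The symbol $e^{is}$, whose sections are nilpotent, shows what can happen in the Fourier basis when the range separates the plane.

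We prove two results on the eigenvalues of $M_n[\phi]$ itself, for complex $\phi$.

Theorem \ref{th:pos} gives the eigenvalue distribution $(\phi,\nu)$ for every $w$ as above, under a geometric condition on $\phi$. The condition covers Tilli's class. It also covers every function of bounded variation and every continuous function with range of zero area, whatever the topology of the range. For such continuous functions the spectra converge to $R(\phi)$ in the Hausdorff metric. So the obstruction met in the Fourier basis disappears for these multipliers.

Since the symbol $\phi(\cos s)$ is even and has no winding, one might expect the same distribution for every bounded $\phi$. Theorem \ref{th:neg} shows that this is false for the Jacobi weights with exponents at least $-1/2$. These include the two Chebyshev weights of \cite{Se} and the Legendre weight of \cite{Mo}. For a generic $\phi$ that is uniformly distributed on the unit circle, a subsequence of the sections has its singular values clustered at $1$ and its eigenvalues clustered at $0$.

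The first proof builds on two known ideas. Magnus \cite{Ma} linked a weight of the form $\psi w$, with $\psi$ continuous and nonvanishing, to the Toeplitz matrix with symbol $\psi(\cos s)$; Lemma \ref{lem:stab} is a version of this link for locally sectorial $\psi$, a notion taken from Toeplitz theory \cite{BS}. The passage from determinants to eigenvalues through logarithmic potentials follows Widom \cite{Wi}. The second proof uses Wiener--Hopf factorization and a rank one correction, as in pole placement. To our knowledge its construction is new.

Section \ref{sec:2} collects the tools. Sections \ref{sec:3} and \ref{sec:4} contain the two theorems, and Section \ref{sec:5} lists what remains open.

\section{Notation and tools from asymptotic linear algebra}\label{sec:2}

Let $A_n$ be a matrix of size $n$ with eigenvalues $\lambda_j(A_n)$, counted with algebraic multiplicity. We write $\{A_n\}\sim_\lambda(\phi,\nu)$ if
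\[
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\lambda_j(A_n))=\int F(\phi)\,d\nu
\]
for every continuous $F$ with compact support. The relation $\{A_n\}\sim_\sigma(\phi,\nu)$ is defined in the same way, with the singular values and $|\phi|$. If $f$ has Fourier coefficients $\hat f_k$, then $T_n(f)=(\hat f_{i-j})_{i,j=0}^{n-1}$, and $T(f)$ is the corresponding operator on $\ell^2$. We use the following published results.

\begin{description}
\item[A.] (M\'at\'e, Nevai and Totik \cite{MNT}.) If $w>0$ a.e., $\psi$ is bounded and measurable, and $f(s)=\psi(\cos s)$, then $\int\psi e_je_{j+k}w\,dx\to\hat f_k$ as $j\to\infty$, for every integer $k$.
\item[B.] (Avram and Parter, see \cite{BS}.) For such $f$ we have $\{T_n(f)\}\sim_\sigma(\psi,\nu)$. The relation is preserved by perturbations of Frobenius norm $o(\sqrt n)$ \cite[Lemma 2.1]{Se}.
\item[C.] (Coburn, see \cite{BS}.) If $f\in L^\infty$ is not zero, then $T(f)$ or $T(f)^*$ is injective.
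\item[D.] (\cite[Theorem 4.1.9]{Ho}.) Let $U_n$ be subharmonic on $\C$ and locally uniformly bounded above, and suppose that $U_n$ does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $U^*$. Along it, $\limsup U_n\le U^*$ everywhere, with equality a.e.
\item[E.] (\cite[Theorem 3.8.3]{Ra}.) If $U$ is subharmonic on $\C$, $\Omega$ is open and connected, and $z_0\in\partial\Omega$, then $U(z_0)=\limsup_{\Omega\ni z\to z_0}U(z)$.
\end{description}

\begin{lemma}\label{lem:col}
Let $\psi$ be bounded, $f(s)=\psi(\cos s)$, and $e_i=0$ for $i<0$. As $j\to\infty$, the sequence $(\int\psi e_je_{j+k}w\,dx)_{k\in\bf Z}$ tends to $(\hat f_k)_{k\in\bf Z}$ in $\ell^2$. Consequently $\{M_n[\psi]\}\sim_\sigma(\psi,\nu)$.
\end{lemma}
\begin{proof}
The entries converge by {\bf A}. By Parseval's identity the squared norm is $\int|\psi|^2e_j^2w\,dx$, and by {\bf A} this tends to $\int|\psi|^2d\nu=\sum|\hat f_k|^2$. Hence the convergence is in norm. Summing over the columns gives $\|M_n[\psi]-T_n(f)\|_F^2=o(n)$, and {\bf B} applies.
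\end{proof}

\begin{lemma}\label{lem:stab}
Let $\psi$ be bounded, and assume that $\re(r\psi)\ge1$ a.e.\ for some continuous $r:[-1,1]\to\C$. Then $M_n[\psi]$ is invertible for large $n$, with uniformly bounded inverses.
\end{lemma}
\begin{proof}
After approximating $r$ and doubling it, we may assume that $r$ is a polynomial, of degree $k$. Let $P_n$ be the orthogonal projection of $L^2(w)$ onto the polynomials of degree less than $n$. If the claim fails, then along a subsequence there are unit vectors $p_n=\sum_{i=0}^{n-1}c_i^{(n)}e_{n-1-i}$ with $P_n(\psi p_n)\to0$. Therefore
\[
1\le\re\,(\psi p_n,\bar rp_n)\le o(1)+\|\psi\|_\infty\|(I-P_n)(\bar rp_n)\|
\le o(1)+\|\psi\|_\infty\|r\|_\infty\Bigl(\sum_{i<k}|c_i^{(n)}|^2\Bigr)^{1/2}.
\]
So $c^{(n)}$ has a weak limit point $c\ne0$ in $\ell^2$. Lemma \ref{lem:col} allows us to pass to the limit in $(\psi p_n,e_{n-1-i})\to0$ for each fixed $i$, and this gives $T(f)c=0$. Since $f$ is even, the matrix $T(f)$ is symmetric. Hence also $T(f)^*\bar c=0$, which contradicts {\bf C}.
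\end{proof}

\section{Identification of a complex multiplier}\label{sec:3}

\begin{definition}
A point $z\in\C$ is sectorial for $\phi$ if there is a continuous $r:[-1,1]\to\C$ such that $\re(r(\phi-z))\ge1+|\phi|$ a.e. A connected component of $\C\setminus R(\phi)$ is good if it contains at least one sectorial point.
\end{definition}

\begin{theorem}\label{th:pos}
Let $w$ be integrable and positive a.e.\ on $[-1,1]$, and let $\phi\in L^1(w)$ be complex-valued.
\begin{description}
\item[a)] For $z$ in a compact set of sectorial points and all large $n$, the matrices $M_n[\phi]-z$ have uniformly bounded inverses.
\item[b)] If almost every point of $\C$ lies in the closure of some good component, then $\{M_n[\phi]\}\sim_\lambda(\phi,\nu)$.
\end{description}
\end{theorem}
\begin{proof}
The weight $w'=(1+|\phi|)w$ is integrable and positive a.e. Denote its finite sections by $M_n'$. The function $\psi_z=(\phi-z)/(1+|\phi|)$ is bounded by $\max(1,|z|)$, and $\psi_zw'=(\phi-z)w$. Hence
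\[
M_n'[\psi_z]=L_n(M_n[\phi]-z)L_n^T,
\]
where the real invertible matrix $L_n$ expresses one orthonormal basis in the other. We have $\|L_n\|\le1$ because $w\le w'$. At a sectorial point, Lemma \ref{lem:stab} bounds the inverse of $M_n'[\psi_z]$, and therefore that of $M_n[\phi]-z$. The bound extends to a neighborhood of $z$ by a Neumann series, and {\bf a)} follows by compactness.

For {\bf b)} consider the subharmonic functions
\[
U_n(z)=\frac1n\log|\det M_n'[\psi_z]|,\qquad U(z)=\int\log|\psi_z|\,d\nu .
\]
Their Laplacians, divided by $2\pi$, are the normalized eigenvalue counting measure of $M_n[\phi]$ and the image of $\nu$ under $\phi$. So it suffices to prove that $U_n\to U$ in $L^1_{\rm loc}$.

Apply Lemma \ref{lem:col} with the test function $\log\max(\cdot,\epsilon)$ and let $\epsilon\to0$. This gives $\limsup U_n\le U$ everywhere. At a sectorial point the singular values stay away from zero, so $U_n(z)\to U(z)$ there. By {\bf D}, every subsequence has a further subsequence converging in $L^1_{\rm loc}$ to a subharmonic $U^*$. We have $U^*\le U$ a.e., hence everywhere, and $U^*=U$ at the sectorial points.

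On a good component $U$ is harmonic, so $U^*-U$ is subharmonic and attains its maximum $0$. Thus $U^*=U$ on that component, and by {\bf E} also on its boundary. The assumption now gives $U^*=U$ a.e.
\end{proof}

\begin{corollary}\label{cor}
Let $w$ be as above. Then $\{M_n[\phi]\}\sim_\lambda(\phi,\nu)$ in each of the following cases:
\begin{enumerate}
\item $\phi$ has finite one-sided limits everywhere and $R(\phi)$ has zero area; this includes all functions of bounded variation and all H\"older functions of exponent greater than $1/2$;
\item $\phi$ is continuous and $R(\phi)$ is a Jordan curve, of any area;
\item $\phi$ is bounded and $R(\phi)$ has empty interior and connected complement.
\end{enumerate}
If $\phi$ is continuous and falls under one of these cases, then the spectrum of $M_n[\phi]$ converges to $R(\phi)$ in the Hausdorff metric.
\end{corollary}
\begin{proof}
Suppose that $\phi$ has finite one-sided limits, so that it is bounded and has countably many jumps. Let $z$ lie outside $R(\phi)$ and outside the segments joining the two limits at each jump. Every $x$ then has a neighborhood on which $\re(r_x(\phi-z))\ge1+\|\phi\|_\infty$ a.e., for some constant $r_x$. A partition of unity shows that $z$ is sectorial.

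So in case 1 almost every point is sectorial. In case 2 both components are good, and their closures cover $\C$. In case 3 the only component is dense, and it is good because all large $z$ are sectorial.

For continuous $\phi$, part {\bf a)} of the theorem keeps all the eigenvalues near $R(\phi)$. The distribution shows that every point of $R(\phi)$ is approached by eigenvalues.
\end{proof}

\section{Multipliers which the eigenvalues do not identify}\label{sec:4}

Let $\X$ be the set of measurable functions $\phi$ with $|\phi|=1$ which carry $\nu$ to the normalized arc length on the unit circle. It is closed in $L^2(\nu)$, and so it is a complete metric space. For every $\phi\in\X$, Lemma \ref{lem:col} gives $\{M_n[\phi]\}\sim_\sigma(1,\nu)$.

\begin{theorem}\label{th:neg}
Let $w(x)=(1-x)^\alpha(1+x)^\beta$ with $\alpha,\beta\ge-1/2$. For every $\phi$ in a dense $G_\delta$ subset of $\X$ there are integers $n_k\to\infty$ such that more than $(1-1/k)n_k$ eigenvalues of $M_{n_k}[\phi]$ have modulus less than $1/k$. Along another subsequence the eigenvalues are distributed as $(\phi,\nu)$. In particular they have no limiting distribution.
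\end{theorem}

The proof rests on a class of smooth symbols, called admissible below. Their sections behave like a cyclic shift in which the cycle can be cut by a very small rank one correction. Subsection \ref{sub:cut} makes the cut, Subsection \ref{sub:con} shows that admissible symbols approximate every element of $\X$, and Subsection \ref{sub:baire} concludes with Baire's theorem.

\subsection{Admissible symbols}

Put $x=\cos s$ and $t=e^{is}$, and identify functions of $x$ with even functions on the circle. We write $\av F$ for the mean over the circle, so that $\av F=\int F\,d\nu$ for even $F$. We also write
\[
\tilde F(t)=F(1/t),\qquad F_+=\tfrac12\hat F_0+\sum_{k\ge1}\hat F_kt^k .
\]
For even $F$ we have $F=F_++\widetilde{F_+}$. The Hardy spaces of the disk are denoted by $H^p$. Up to a constant factor, which does not affect $M_n$, we have $w\,dx=W\,d\nu$, where
\[
W=D_W\tilde D_W,\qquad D_W=(1-t)^{\alpha+1/2}(1+t)^{\beta+1/2}.
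\]
The function $D_W$ is bounded and outer.

For $\zeta=ir$ with $1/2<r<1$ put
\[
\tau=\sum_{k\in\bf Z}\zeta^{|k|}t^k=\frac{1+r^2}{1-r^2-2ir\cos s}.
\]
Fix an integer $A$. For a bounded even function $F$ which is constant near $t=1$ and near $t=-1$, define $\ell(F)=(\ell_j(F))_{|j|\le A}$ by
\[
\ell_0(F)=\av{F\tau}=2F_+(\zeta),\qquad
\ell_{\pm j}(F)=\av{(F-F(\pm1))(1\mp\cos s)^{-j}},\quad 1\le j\le A .
\]
For $s$ near $0$ the Herglotz formula reads
\begin{equation}\label{herg}
F_+(e^{is})=\frac{F(1)}2-\frac{i\sin s}{2\pi}\int_0^\pi\frac{F(e^{iy})-F(1)}{\cos s-\cos y}\,dy .
\end{equation}
Hence every derivative of $F_+$ is $O(\|F\|_\infty)$ near $s=0$. Moreover, if $\ell_1(F)=\cdots=\ell_A(F)=0$, an expansion in powers of $1-\cos s$ gives $F_+-\widetilde{F_+}=O(s^{2A+1})$. The same holds at $s=\pi$, with the functionals $\ell_{-j}$.

We write $O(n^{-\infty})$ for a quantity which is $O(n^{-k})$ for every $k$.

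\begin{definition}
Let $v>2$. Let $u_n$, for $n$ large, be smooth even functions with $\re u_n\ge0$ which are constant on fixed neighborhoods of $t=\pm1$ and converge in $C^\infty$ to $u_\infty$. Put $f_n=e^{u_n}$. The sequence is admissible for $(v,\zeta,A)$ if:
\begin{description}
\item[H1.] the circle is covered by two fixed open sets, with $|\im u_n'|\le v$ on the first and $\re u_n\ge n^{-1/2}$ on the second;
\item[H2.] $\sup_{l\ge1}|\ell(f_n^{-l})|=O(n^{-\infty})$;
\item[H3.] there is a fixed smooth even function $\chi$, vanishing near $t=\pm1$, such that $\re u_n=0$ and $|u_n'|=v$ on a fixed neighborhood of its support, and $\av{\chi f_n^l}=\delta_{l,0}$ for all integers $l$.
\end{description}
\end{definition}

\subsection{An eigenvalue of high multiplicity}\label{sub:cut}

\begin{proposition}\label{prop:cut}
There is an integer $A=A(\alpha,\beta)$ with the following property. Let $\{u_n\}$ be admissible for $(v,\zeta,A)$, let $0<c<2/v$, and let $m=\lfloor cn\rfloor$. For all large $n$ there is a bounded even function $g_n$ such that $z^m$ divides $\det(M_n[g_n]-z)$ and
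\[
\|g_n-f_n\|_\infty\le C_*\,|\exp\av{u_\infty\tau}|+o(1),
\]
where $C_*$ depends only on $\alpha$, $\beta$ and $\zeta$.
\end{proposition}
\begin{proof}
Write $f=f_n$, $u=u_n$ and $M=M_n[f]$. We compute with power series in $z$ modulo $z^m$, whose coefficients are numbers, functions or operators. The norm of $\sum F_lz^l$ is $\sum_{l<m}\|F_l\|$, and it is submultiplicative.

A series is called {\em tame} if its norm is $O(n^C)$, and {\em negligible} if its norm is $O(n^{C-A})$. Here $C$ denotes absolute constants, independent of $A$, while the constants implied by $O$ may depend on all the fixed data. Only finitely many exponents $C$ occur. We take $A$ large compared with them, and $A\ge2\max(\alpha,\beta)+1$.

\medskip\noindent{\bf Step 1: an oscillatory estimate.}
Let $a$ range over a bounded subset of $C^\infty$. We claim that, uniformly for $0\le l\le m$,
\begin{equation}\label{osc}
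|\av{af^{-l}t^{2n}X}|\le O(n^{-\infty})\|X\|_1,\qquad X\in H^1,
\end{equation}
and that the same holds for $-m\le l<0$ if $a$ is supported in the support of $\chi$.

It suffices to show that the Fourier coefficients of $af^{-l}$ with $|k|\ge2n$ are $O(|k|^{-j})$ for every $j$. Split $a$ according to {\bf H1}. On the first set, the derivative of the phase $lu+iks$ has modulus at least $|k|-vm\ge(1-vc/2)|k|$. Its higher derivatives are $O(|k|)$ and $|f^{-l}|\le1$, so repeated integration by parts applies. By {\bf H3}, this argument also covers negative $l$. On the second set, the $j$-th derivative of $f^{-l}$ is $O((1+l)^je^{-l/\sqrt n})=O(n^{j/2})$, and the coefficient is $O(|k|^{-j/2})$.

\medskip\noindent{\bf Step 2: the kernel at $z=0$.}
Let $\cal H$ be the space of even functions in $L^2(W)$, and let $\cal V$ be the subspace of even trigonometric polynomials of degree less than $n$. We identify $\cal V$ with $\C^n$ through the basis $e_j$. Put $G=fW$ and consider the symmetric bilinear form $B(p,q)=\av{pqG}$, whose matrix on $\cal V$ is $M$.

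Lemma \ref{lem:stab} applies to $e^{u_\infty}$, so $M^{-1}$ is uniformly bounded. Hence ${\cal H}={\cal V}\oplus{\cal N}$, where $\cal N$ is the $B$-orthogonal complement of $\cal V$, and the projections $\Pi$ onto $\cal V$ and $\Pi'$ onto $\cal N$ are uniformly bounded. The form $B$ is uniformly nondegenerate on $\cal H$, and therefore on $\cal N$. A function $F\in\cal H$ lies in $\cal N$ exactly when
\begin{equation}\label{Z}
FG=Z+\tilde Z\quad\mbox{with}\quad Z\in t^nH^2,
\end{equation}
and then $\|Z\|_2=O(\|F\|_{\cal H})$.

For $p\in\cal V$ let $p(\zeta)$ be its value at $t=\zeta$. Since $t^npD_W\in H^2$, the functional $p\mapsto2\zeta^np(\zeta)$ is uniformly bounded. Write it as ${\bf k}^Tp$ and put $y=M^{-1}{\bf k}$, so that $B(y,p)=2\zeta^np(\zeta)$. Every function
\begin{equation}\label{Y}
Y\in t^n\Bigl(\frac\zeta{t-\zeta}+H^2\Bigr)
\end{equation}
has $\hat Y_j=\zeta^{n-j}$ for $j<n$, and so $\av{(Y+\tilde Y)p}=2\zeta^np(\zeta)$ for $p\in\cal V$. It follows that $yG=Y+\tilde Y$ for some $Y$ of the form (\ref{Y}), bounded in $L^2$.

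We find the limit of $t^{-n}Y$. Let $D=D_W\exp(u_+)$, so that $G=D\tilde D$, and let $D_\infty$ be the uniform limit of $D$. The functions $E_n=t^{-n}y\tilde D$ are bounded in $L^2$, have only negative frequencies, and satisfy
\begin{equation}\label{ED}
E_nD=t^{-n}Y+t^{-n}\tilde Y .
\end{equation}
The last term tends weakly to $0$. So any weak limit point $(E,Y_\infty)$ of $(E_n,t^{-n}Y)$ satisfies $(t-\zeta)E=(t-\zeta)Y_\infty/D_\infty$. The right side is in $L^2$ and is the quotient of an $H^2$ function by an outer function. By Smirnov's theorem it is in $H^2$. The left side has no positive frequencies, so both sides equal the constant $\zeta/D_\infty(\zeta)$.

This determines both limits. Evaluating $\tilde E_n=t^nyD\in H^2$ at $\zeta$, we obtain
\begin{equation}\label{lim}
Y_\infty=\frac{\zeta D_\infty}{D_\infty(\zeta)(t-\zeta)},\qquad
B(y,y)=2\zeta^ny(\zeta)\longrightarrow\frac{2\zeta^2\exp(-\av{u_\infty\tau})}{(1-\zeta^2)D_W(\zeta)^2}.
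\end{equation}

The convergence $t^{-n}Y\to Y_\infty$ holds in $C^\infty$ away from $t=\pm1$. To see this, let $a$ be a smooth cutoff vanishing near $\pm1$. Since $(t-\zeta)t^{-n}Y$ is bounded in $H^2$, the Fourier coefficients of $at^{-n}Y$ with negative index decay rapidly, uniformly in $n$. By (\ref{ED}) the same is true for positive index, because $aD$ is bounded in $C^\infty$, while $E_n$ and $(1/t-\zeta)t^{-n}\tilde Y$ are bounded in $L^2$ and have no positive frequencies.

\medskip\noindent{\bf Step 3: factorization of $\sigma=1-z/f$.}
Let $L=\log\sigma=-\sum_{l\ge1}z^lf^{-l}/l$. As a series with coefficients in $L^\infty$, it has norm $O(\log n)$.

For a number $z$ with $|z|\le1-1/n$ we have $|\re L|\le\log n$, $|\im L|\le\pi/2$ and $\partial_sL=O(n)$. Split the integral defining the conjugate function of $\im L$ at distance $1/n$ from its singularity. This bounds that function by $\log n+O(1)$. Hence $|\re L_+|\le\log n+O(1)$, and Cauchy's estimates show that the series $\exp(\pm L_+)$ have norm $O(n^2)$.

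The functionals $\ell_j$ are linearly independent on the smooth even functions vanishing near $\pm1$. Fix such functions $\xi_j$ with $\ell_i(\xi_j)=\delta_{i,j}$, and put
\[
L^\circ=L-\sum_j\ell_j(L)\xi_j,\qquad \sigma_\circ=\exp L^\circ,\qquad h=\exp(-L^\circ_+).
\]
Then $\ell(L^\circ)=0$. By {\bf H2}, the series $h^{\pm1}$ have coefficients in $H^\infty$ and norm $O(n^2)$, and
\[
h(\zeta)=1,\qquad h\tilde h=1/\sigma_\circ,\qquad \sigma_\circ^{\pm1}-\sigma^{\pm1}=O(n^{-\infty}).
\]

Let $\Delta=(h-\tilde h)/G$. By (\ref{herg}), near $\pm1$ every derivative of $h$ has norm $O(n^3)$, and $h-\tilde h$ vanishes at $\pm1$ to order $2A+1$. Therefore $\Delta$ has $C^A$ norm $O(n^3)$ near these points. In particular $\Delta$ is tame in $L^\infty$. We claim that
\begin{equation}\label{key}
\|\av{\Delta\,t^{2n}(t-\zeta)^{-2}X}\|\le O(n^{C-A})\|X\|_1,\qquad X\in H^1 .
\end{equation}
Use a fixed partition of unity. Near $\pm1$ the $C^A$ bound gives Fourier coefficients $O(n^3|k|^{-A})$, and only $k\le-2n$ contributes. Away from $\pm1$ the function $1/G$ is bounded in $C^\infty$, and we treat $h$ and $\tilde h$ separately. For $h$ apply (\ref{osc}) with $l=0$ to $hX$. For $\tilde h=\sigma_\circ^{-1}h^{-1}$ replace $\sigma_\circ^{-1}$ by $\sum z^lf^{-l}$ and apply (\ref{osc}) to $X/h$.

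\medskip\noindent{\bf Step 4: the resolvent $(M-z)^{-1}$ is tame.}
For $F\in\cal N$, with $Z$ as in (\ref{Z}), put
\[
SF=(hZ+\tilde h\tilde Z)/G=\tilde hF+\Delta Z .
\]
This defines a tame operator on $\cal N$. Its inverse is obtained by replacing $h$ with $1/h$, which changes $\Delta$ into $-\sigma_\circ\Delta$, and so it is also tame. Expanding the products, we find for $F_1,F_2\in\cal N$
\[
B(SF_1,SF_2)-B(h\tilde hF_1,F_2)=2\av{h\Delta Z_1Z_2}.
\]
This form is negligible by (\ref{key}). Hence the operator $Q=\Pi'\sigma^{-1}|_{\cal N}$ differs negligibly from $S^TS$, where the transpose refers to $B$. Consequently $Q^{-1}$ is tame.

By the formula for the inverse of a block matrix, the inverse of $\Pi\sigma|_{\cal V}$ is the restriction to $\cal V$ of
\[
\Pi\sigma^{-1}-\Pi\sigma^{-1}Q^{-1}\Pi'\sigma^{-1},
\]
which is tame. The matrix of $\Pi\sigma|_{\cal V}$ is $M^{-1}(M-z)$, so $(M-z)^{-1}$ is tame.

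\medskip\noindent{\bf Step 5: the vector $p_z=(M-z)^{-1}{\bf k}$.}
Define the tame element of $\cal H$
\[
y_z=(\tilde hY+h\tilde Y)/G=hy-\Delta Y .
\]
We have $\sigma_\circ y_zG=Y/h+\tilde Y/\tilde h$. Since $h(\zeta)=1$, the series $Y/h-Y$ has coefficients in $t^nH^2$. Therefore $\Pi(\sigma_\circ y_z)=y$. For $F\in\cal N$ we have $B(y,SF)=0$, and so
\[
B(y_z,F)=B(y_z,F)-B(y,SF)=-2\av{\Delta YZ}.
\]
By (\ref{key}), $\Pi'y_z$ is negligible. As $\Pi(\sigma p_z)=y$, Step 4 shows that $p_z-y_z$ is negligible in $\cal H$.

Now ${\bf k}^Tp_z=B(\sigma p_z,p_z)$, and another expansion gives
\[
B(\sigma_\circ y_z,y_z)-B(y,y)=-2\av{\Delta Y^2/h}.
\]
Using (\ref{key}) once more, we conclude that
\begin{equation}\label{res}
{\bf k}^T(M-z)^{-1}{\bf k}-B(y,y)\quad\mbox{is negligible.}
\end{equation}

\medskip\noindent{\bf Step 6: removal of the error in (\ref{res}).}
By Step 2, $Y\tilde Y$ stays away from zero on the support of $\chi$. So the even functions
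\[
\psi_j=\frac{\chi f^jG^2}{2WY\tilde Y},\qquad 0\le j<m,
\]
are uniformly bounded. Up to a negligible term, $p_z^TM_n[\psi_j]p_z$ equals
\[
\av{\psi_jy_z^2W}=\av{\chi f^jh\tilde h}+\av{\chi f^j\tilde h^2\,Y/\tilde Y}.
\]
The first mean is $z^j+O(n^{-\infty})$ by {\bf H3}. In the second, $\chi Y/\tilde Y=t^{2n}a$ with $a$ bounded in $C^\infty$, and $\tilde h^2=h^{-2}\sum_l(l+1)z^lf^{-l}+O(n^{-\infty})$. Since $|l-j|<m$, estimate (\ref{osc}) shows that the second mean is $O(n^{-\infty})$.

Identify $\gamma\in\C^m$ with the series $\sum\gamma_jz^j$. Put $\psi=\sum\gamma_j\psi_j$ and
\[
\Phi(\gamma)={\bf k}^T(M+M_n[\psi]-z)^{-1}{\bf k}-B(y,y).
\]
Expand the inverse in a Neumann series. By Step 4, (\ref{res}) and the last computation, there is an absolute constant $C$ such that
\[
\|\gamma+\Phi(\gamma)\|=O(n^{C-A})+O(n^C\|\gamma\|^2)\quad\mbox{for}\quad\|\gamma\|\le n^{-C-1}.
\]
If $A\ge2C+2$ and $n$ is large, the continuous map $\gamma\mapsto\gamma+\Phi(\gamma)$ sends this ball into itself. Brouwer's theorem gives $\gamma$ with $\Phi(\gamma)=0$, and then $\|\psi\|_\infty=o(1)$. Modulo $z^m$ we now have
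\begin{equation}\label{det}
\det\Bigl(M+M_n[\psi]-\frac{{\bf kk}^T}{B(y,y)}-z\Bigr)
=-\det(M+M_n[\psi]-z)\,\frac{\Phi(\gamma)}{B(y,y)}=0 .
\end{equation}

\medskip\noindent{\bf Step 7: a symbol for the rank one term.}
Fix an integer $q\ge\max(\alpha,\beta)+1/2$ and let $P(t)=(t-1/t)^{2q}$, so that $P/W$ is bounded. The even function
\[
\Gamma_n=\frac{2\zeta^{2n}P}{P(\zeta)W}\sum_{|j|\le2n+2q}(\zeta^j+\zeta^{-j})t^j
\]
is bounded by a constant depending only on $\alpha,\beta,\zeta$. It satisfies $\av{\Gamma_np_1p_2W}=4\zeta^{2n}p_1(\zeta)p_2(\zeta)$ for $p_1,p_2\in\cal V$, that is, $M_n[\Gamma_n]={\bf kk}^T$. By (\ref{lim}) and (\ref{det}), the function $g_n=f+\psi-\Gamma_n/B(y,y)$ has the required properties.
\end{proof}

\subsection{Construction of admissible symbols}\label{sub:con}

We need two standard devices, oscillation and monotone rearrangement.

\begin{lemma}\label{lem:osc}
Let $s\mapsto\lambda_s$ be a measurable family of probability measures on a compact set $K\subset\C$, with $s$ in a bounded interval. There are $K$-valued functions $\phi_j$, each distributed according to the average of the $\lambda_s$, such that $F(\phi_j)\to\int F\,d\lambda_s$ weak$^*$ in $L^\infty$ for every continuous $F$.
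\end{lemma}
\begin{proof}
Divide the interval into $j$ equal parts. On each part choose $\phi_j$ with distribution equal to the average of $\lambda_s$ over that part. The functions $F(\phi_j)$ and $\int F\,d\lambda_s$ then have the same integral on every part.
\end{proof}

\begin{lemma}\label{lem:rea}
Suppose that $|g_j|=1$ and $g_j\to\phi\in\X$ in $L^2(\nu)$. Then there are $g_j^*\in\X$ with $\|g_j-g_j^*\|_\infty\to0$. If $g_j$ is constant on each of $N$ equal subintervals of $0<s<\pi$, then $g_j^*$ can be taken of the form $e^{i(2s+{\rm const})}$ on each of them, with image arcs which tile the circle.
\end{lemma}
\begin{proof}
Write $g_j=e^{2\pi i\Theta_j}$ with $0\le\Theta_j<1$. The distribution function $F_j$ of $\Theta_j$ tends to the identity uniformly on $[0,1]$. On each level set $\{\Theta_j=\vartheta\}$ of positive measure, let $U_j$ increase from $F_j(\vartheta-)$ to $F_j(\vartheta)$ at the rate $ds/\pi$. Elsewhere put $U_j=F_j(\Theta_j)$. Then $U_j$ is uniformly distributed and $\|U_j-\Theta_j\|_\infty\to0$. Take $g_j^*=e^{2\pi iU_j}$.
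\end{proof}

Unimodular step functions approximate every $\phi\in\X$. Hence the functions with piecewise linear phase described in Lemma \ref{lem:rea} are dense in $\X$.

\begin{proposition}\label{prop:con}
Let $\phi\in\X$, $0<\epsilon<1/4$, $v=2/(1-2\epsilon)$ and $A\ge1$. There is $\zeta$ such that, for every $T>0$, some sequence admissible for $(v,\zeta,A)$ satisfies
\[
0\le\re u_\infty\le\epsilon,\qquad\|e^{u_\infty}-\phi\|_{L^2(\nu)}\le C\sqrt\epsilon,\qquad\re\av{u_\infty\tau}\le-T,
\]
with an absolute constant $C$.
\end{proposition}
\begin{proof}
We work on $[0,\pi]$ and extend all functions evenly.

\medskip\noindent{\bf Step 1: a first approximation.}
Choose $\phi_0\in\X$ with piecewise linear phase on $N$ equal subintervals, $N\ge4$ even, such that $\|\phi-\phi_0\|_2\le\epsilon$. In each subinterval take the concentric open interval $J_i$ of relative length $1-\epsilon$. Near $\overline{J_i}$ let $\theta$ be affine with slope $v$, with $e^{i\theta}=\phi_0$ at the midpoint. Then $|e^{i\theta}-\phi_0|\le C\epsilon$ on $J_i$.

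The proper open arcs $e^{i\theta}(J_i)$ cover the circle. Let $\{\chi_i\}$ be a smooth partition of unity subordinate to them. Put $\chi=(v/2)\chi_i(e^{i\theta})$ on $J_i$, and $\chi=0$ elsewhere. A change of variable gives $\av{\chi e^{il\theta}}=\delta_{l,0}$.

Let $p=2A+2$. Choose disjoint closed intervals $K_1,\ldots,K_p$ in $(0,\pi)$ which avoid $\pi/2$ and all the $\overline{J_i}$. Near $K_i$ let $\theta$ be affine and increasing, mapping $K_i$ onto $[0,4\pi]$. Let $\cal O$ be a union of small open intervals around the $\overline{J_i}$ and the $K_i$, with disjoint closures, on which $\theta$ is affine. Let $I$ be a union of three small intervals, neighborhoods in $[0,\pi]$ of $0$, $\pi/2$ and $\pi$, with $\bar I\cap\bar{\cal O}=\emptyset$.

Extend $\theta$ smoothly with $\theta=0$ on $I$. Take a smooth $\rho$ with $0\le\rho\le\epsilon$ which vanishes on the $J_i$ and the $K_i$ and equals $\epsilon$ outside a compact subset of $\cal O$. Put
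\[
u=\rho+i\theta,\qquad\mu_l(u)=\ell(e^{-lu}),\quad l\ge1 .
\]
The moments $\mu_l(u)$ decay faster than any power of $l$. Indeed, on $\cal O$ we can integrate by parts because $u'\ne0$, and outside a compact subset of $\cal O$ the integrand is exponentially small. The later steps do not change $u$ on the $J_i$, so {\bf H3} and the $L^2$ estimate will hold.

\medskip\noindent{\bf Step 2: the choice of $\zeta$.}
Since $\av\tau=1$, we have $\ell_0(e^{-lu})=e^{-l\epsilon}+\av{(e^{-lu}-e^{-l\epsilon})\tau}$. The integrand vanishes near $\pi/2$, and away from $\pi/2$ the function $\tau$ is bounded in $C^\infty$ uniformly in $r$. Hence $\sum_l|\ell_0(e^{-lu})|\le B_0$, with $B_0>0$ independent of $r$. On the other hand, $\Lambda=\frac1\pi\int_I|\tau|\,ds\to\infty$ as $r\to1$. We fix $r$ so that
\begin{equation}\label{r}
4eB_0/\Lambda<\tanh(\epsilon/4).
\end{equation}

\medskip\noindent{\bf Step 3: small moments can be corrected exactly on the $K_i$.}
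Let $\omega:(0,\pi)\to{\bf R}^p$ have the components $\re\tau$, $\im\tau$ and $(1\mp\cos s)^{-j}$, $1\le j\le A$. By partial fractions they form a basis of the functions
\[
\frac{P(x)}{((1-r^2)^2+4r^2x^2)(1-x^2)^A},\qquad\deg P<p .
\]
So the values of $\omega$ at any $p$ distinct points are linearly independent.

Let $\Omega$ be a primitive of $\omega$, and let $s_i:[0,4\pi]\to K_i$ be the inverse of $\theta$. Let $\Xi:[0,4\pi]\to{\bf R}^p$ be smooth, zero near the endpoints, and small in $C^1$. By the implicit function theorem the system
\[
\sum_i\Omega(\hat s_i(\vartheta))=\sum_i\Omega(s_i(\vartheta))+\Xi(\vartheta)
\]
has a solution $(\hat s_i)$ which is $C^1$-close to $(s_i)$, agrees with it near the endpoints, and depends continuously on $\Xi$ in $C^\infty$. Each $\hat s_i$ is thus a diffeomorphism onto $K_i$. If we replace $\theta$ on $K_i$ by the inverse of $\hat s_i$, then $\sum_i\int_{K_i}e^{-il\theta}\omega\,ds$ changes by $\int_0^{4\pi}e^{-il\vartheta}\Xi'\,d\vartheta$.

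Take $\Xi=a\Xi_0$, where $\Xi_0$ is real and $2\pi$-periodic, and $a$ is a fixed smooth function with compact support in $(0,4\pi)$ whose $2\pi$-translates sum to $1$. The change is then $2\pi il$ times the $l$-th Fourier coefficient of $\Xi_0$. These coefficients can be prescribed freely for $l\ge1$.

We obtain $\delta>0$, depending only on $\zeta$, $A$ and the $K_i$, with the following property. If $d_l\in\C^{2A+1}$ decays rapidly and $\sum_l|d_l|<3\delta$, then a reparametrization of the $K_i$ changes each $\mu_l$ by exactly $d_l$. If $\re u$ equals a constant $\rho_0$ on the $K_i$, the change is $e^{-l\rho_0}d_l$ instead. The reparametrization alters $\im u$ by at most $4\pi$.

\medskip\noindent{\bf Step 4: the moments can be made small by changing $u$ on $I$.}
Choose $l_0\ge1$ with $\sum_{l>l_0}|\mu_l(u)|<\delta/2$. Consider the convex set of the vectors $\ell(b)$, where $b$ has compact support in $I\cap(0,\pi)$ and $\|b\|_\infty\le1$. Its support function is
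\[
(c_j)\longmapsto\frac1\pi\int_I\Bigl|c_0\tau+\sum_{j=1}^A\bigl(c_j(1-\cos s)^{-j}+c_{-j}(1+\cos s)^{-j}\bigr)\Bigr|\,ds .
\]
This is infinite unless $c_j=0$ for all $j\ne0$, and in that case it equals $\Lambda|c_0|$. So the set contains every vector whose coordinate of index $0$ has modulus less than $\Lambda$. We can therefore find functions $b_1,\ldots,b_{l_0}$, supported in a finite union $I'$ of compact subintervals of $I\cap(0,\pi)$, with
\[
\ell(b_l)=-\mu_l(u),\qquad\sum_l\|b_l\|_\infty\le2B_0/\Lambda .
\]

Put $b_l=0$ for $l>l_0$ and $\eta=\min(\epsilon/2,1/l_0)$. The Poisson kernel $\cal P$ of radius $e^{\eta-\epsilon}$ is at least $\tanh(\epsilon/4)$. By (\ref{r}),
\[
d\lambda_s(\vartheta)=\Bigl({\cal P}(\vartheta)+2\re\sum_{l\le l_0}e^{l\eta}b_l(s)e^{il\vartheta}\Bigr)\frac{d\vartheta}{2\pi}
\]
is a probability measure on $[0,2\pi]$. It satisfies $\int e^{-l(\eta+i\vartheta)}d\lambda_s=e^{-l\epsilon}+b_l(s)$ for all $l\ge1$.

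On $I'$ replace the constant $u=\epsilon$ by $\eta+i\phi_j$, with $\phi_j$ given by Lemma \ref{lem:osc}. Then approximate this function in measure by smooth ones, with real part in $[\eta,\epsilon]$, which equal $\epsilon$ near the endpoints of $I'$. For each $l$ the change of $\mu_l$ tends to $\ell(b_l)$, and it is uniformly $O(e^{-l\eta})$. By dominated convergence we reach a smooth function, again called $u$, with $\sum_l|\mu_l(u)|<\delta$.

\medskip\noindent{\bf Step 5: winding.}
Let $\kappa$ be a positive integer. Add to $\im u$ a smooth step which falls from $0$ to $-2\pi\kappa$ within a short interval around $\pi/2$. This changes $e^u$ only on that interval, where $\re u\ge\eta$. So $\sum_l|\mu_l(u)|<\delta$ persists if the interval is short enough.

As the interval shrinks, the change of $\re\av{u\tau}$ tends to $2\kappa\int_{\pi/2}^\pi\im\tau\,ds$. This integral is negative, because $\im\tau$ has the sign of $\cos s$. Choosing first $\kappa$ large and then the interval short, we obtain $\re\av{u\tau}\le-T-4\pi\av{|\tau|}$.

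\medskip\noindent{\bf Step 6: the sequence $u_n$.}
Let $\chi_0\ge0$ be a smooth function equal to $1$ on the components of $\cal O$ containing the $K_i$, and to $0$ on the other components and on $I$. Put $u_n^0=u+n^{-1/2}\chi_0$. As in Step 1, the moments $\mu_l(u_n^0)$ decay rapidly, uniformly in $n$. They converge to $\mu_l(u)$, so $\sum_l|\mu_l(u_n^0)|<\delta$ for large $n$.

Apply Step 3 to $u_n^0$, with $d_l=-e^{l/\sqrt n}\mu_l(u_n^0)$ for $l\le\sqrt n$ and $d_l=0$ otherwise. Call the result $u_n$. Its moments vanish for $l\le\sqrt n$ and equal $\mu_l(u_n^0)$ for $l>\sqrt n$, which proves {\bf H2}. The $d_l$ converge and decay rapidly, uniformly in $n$, so $u_n$ converges in $C^\infty$.

For {\bf H1}, take as first set the components of $\cal O$ containing the $J_i$. Outside a fixed compact subset of it we have $\re u_n\ge\min(\eta,n^{-1/2})$. Finally $\re u_\infty=\re u$ and $|u_\infty-u|\le4\pi$, whence $\re\av{u_\infty\tau}\le-T$.
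\end{proof}

\subsection{Proof of Theorem \ref{th:neg}}\label{sub:baire}

Let ${\cal U}_k$ be the set of $\phi\in\X$ for which, for some $n\ge k$, more than $(1-1/k)n$ eigenvalues of $M_n[\phi]$ have modulus less than $1/k$. It is open, because $M_n[\phi]$ depends continuously on $\phi$. We show that it is dense.

Fix $\phi\in\X$ and a small $\epsilon>0$, and take $A$ from Proposition \ref{prop:cut}. Apply Proposition \ref{prop:con} with $T$ so large that $C_*e^{-T}<\epsilon$, and then Proposition \ref{prop:cut} with $c=1-3\epsilon$. We obtain $n\ge\max(k,1/\epsilon)$ and a function $g$ such that $0$ is an eigenvalue of $M_n[g]$ of multiplicity at least $(1-4\epsilon)n$. As $\epsilon\to0$,
\[
\|\,|g|-1\|_\infty\to0,\qquad\|g-\phi\|_2\to0,\qquad\av g\to0 .
\]

It remains to return to $\X$. Lemma \ref{lem:rea}, applied to $g/|g|$, gives $g^*\in\X$ such that the function $d=g-\av g-g^*$ tends to $0$ uniformly. Note that $\av d=0$. Let $\delta=2\|d\|_\infty$, and let $d\omega$ now denote the normalized arc length. For small $\epsilon$,
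\[
\lambda_s=(1-\delta)\cdot(\mbox{unit mass at }g^*(s))+\bigl(\delta+2(1-\delta)\re(d(s)\bar\omega)\bigr)\,d\omega
\]
is a probability measure on the unit circle. Its average over $s$ is $d\omega$, and its barycenter is
\[
b=(1-\delta)(g^*+d)=(1-\delta)(g-\av g).
\]
By Lemma \ref{lem:osc} there are $\phi_j\in\X$ converging weak$^*$ to $b$.

The matrices $M_n[\phi_j]$ converge to $M_n[b]$, which has the eigenvalue $-(1-\delta)\av g$ with multiplicity at least $(1-4\epsilon)n$. So $\phi_j\in{\cal U}_k$ for small $\epsilon$ and large $j$. Moreover
\[
\lim_{j\to\infty}\|\phi_j-\phi\|_2^2=2-2\re\av{b\bar\phi},
\]
and this tends to $0$ with $\epsilon$. Thus ${\cal U}_k$ is dense.

Now fix a metric for the weak convergence of probability measures on the closed unit disk. Let ${\cal U}_k'$ be the set of $\phi\in\X$ for which, for some $n\ge k$, the normalized eigenvalue counting measure of $M_n[\phi]$ has distance less than $1/k$ from $d\omega$. This set is open. By Corollary \ref{cor} it contains the functions with piecewise linear phase, so it is dense. By Baire's theorem $\bigcap_k({\cal U}_k\cap{\cal U}_k')$ is a dense $G_\delta$ subset of $\X$, and its elements have the stated properties.\hfill$\bullet$

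\section{Conclusions}\label{sec:5}

For a weight which is positive a.e.\ on $[-1,1]$, the eigenvalues of the finite sections recover a large class of complex multipliers, with no need for a circulant approximation. The class is described through sectorial points and not through the range alone. For the Jacobi weights with exponents at least $-1/2$ some such description is unavoidable: all the elements of $\X$ have the same range and the same distribution, yet Corollary \ref{cor} applies to a dense subset of $\X$ and its conclusion fails on a dense $G_\delta$ subset.

We have not determined the eigenvalue distribution for continuous multipliers whose range has interior points, nor whether Theorem \ref{th:neg} holds for every weight which is positive a.e. Our proofs use Coburn's lemma and scalar factorization in one variable, and they do not cover the multivariate and matrix-valued settings of \cite{Se}.

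\end{document}
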